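# Personalized $w$-Event Local Differential Privacy for Reactive Streams: The Minimax Error for Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. estimate frequencies over a domain of size $d$ when each of $n$ users chooses a window $w_i$ and a local privacy budget $\epsilon_i$. They allow data to correlate with the budget that a user *declares*. We determine how far this robustness extends to the budget that she *has left*, by letting her next value depend on her own past values and reports. On such reactive streams, their four mechanisms have constant worst-case error whenever all recycling periods are at least two.

For $w_i\ge2$, $\epsilon_i\le\frac12w_i\ln d$, horizons covering every window, and populations above an explicit polynomial size, we prove that the minimax average squared error is $\Theta(n^{-2}\sum_iw_i\Psi_d(\epsilon_i))$. The function $\Psi_d$ is explicit, and the constants are absolute. The lower bound covers fully interactive mechanisms with memory, and a non-interactive mechanism attains it. For $1\le\epsilon\le\ln d$ we have $\Psi_d(\epsilon)=de^{-\epsilon/2}$, whereas fixed streams allow $de^{-\epsilon}$, so half of the budget is lost. At $\epsilon=k\ln d$ with integer $1\le k\le\log_2\log_2d$, we have $\Psi_d(\epsilon)=d^{1/2^k}$, whereas fixed streams allow $1/k$.

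**Index Terms:** local differential privacy, data stream, personalized privacy, adaptive inputs, lower bounds.

## I. Introduction

Under $w$-event local differential privacy (LDP), all reports of a user within $w$ consecutive slots share one budget [2], [3]. Population division uses this budget efficiently: a few users report accurately and then rest while others take over. Du et al. [1] extend this method to personalized requirements $(w_i,\epsilon_i)$ with four mechanisms, PLPD, PLPA, PLPD⁺ and PLPA⁺. The last two also address the bias that arises when users with different budgets hold different data.

Population division itself gives users different budgets. At any slot, some have a full budget and others have none. If reporting affects what a user does next, these two sets of users hold different data.

**Example 1.** A car-hailing platform has 10,000 drivers. It polls 500 per slot and lets each rest for the next nine slots. Suppose that every polled driver is dispatched to the airport for those nine slots, while all other drivers stay downtown. From slot 10 onward, 45% of the drivers are at the airport, yet every report is made from downtown. A larger fleet or a larger budget does not reduce this error.

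**Existing methods and limitations.** The analyses in [1], [3] treat the stream as fixed in advance. Budget division, in which everyone reports at every slot, is unbiased in Example 1. However, its error is of order $dw^2/(n\epsilon^2)$ for $\epsilon\le1$, which loses the factor $w$ that population division gains.

**Challenges.** Finding the best possible error raises two difficulties.

*Challenge 1: every report creates a group that is harder to measure.* Users who have just reported must still be sampled, with what remains of their budgets. Sampling them creates a group with even less.

*Challenge 2: a general mechanism has no budget ledger.* A randomizer with memory can send a message that weakens the evidence in an earlier one. A lower bound therefore cannot add up per-report budgets.

**Our approaches.** For Challenge 1, we split each budget into ordered tokens that are spent at different rates. Informally, suppose that a fraction $\lambda$ of the users spend a token of size $\ln d$, and that measuring them afterwards has variance factor $X$. The total factor is about $1/\lambda+\lambda X$, whose minimum is $2\sqrt X$. Each such token thus takes a square root of the error factor.

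For Challenge 2, we replace the ledger by the likelihood ratio of a user's true history. Its moments of orders $1,\frac12,\frac14,\dots$ force the same square roots on every mechanism.

**Contributions.**

- We propose Reserve Token Sampling (RTS) and bound its error on all adaptive streams when $w_i\ge2$ and $\epsilon_i\le\frac12w_i\ln d$ (Section IV).
- We show that the mechanisms of [1] have constant error on some reactive stream if their recycling periods are at least two (Section V-A).
- We show that rescheduling cannot restore the $1/n$ rate. With a common requirement and at most $h<w$ reports per window, the optimal error is $\Theta((w/n)^{1-1/(2^{h+1}-1)})$ for fixed $h,d,\epsilon$ and $n\ge w$ (Section V-B).
- As our main result, we prove that RTS is optimal among all mechanisms for large populations, up to an absolute constant (Section V-C and Table I).

**Table I.** Error in units of $w/n$, for a common requirement with $w\ge2$, $\epsilon\le\frac12w\ln d$ and large $n$. Here $k$ is a positive integer and $\ell=\lfloor\log_2\log_2d\rfloor$.

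| Budget | Fixed streams (known upper bound) | Reactive streams (this paper) |
|---|---|---|
| $\epsilon\le1$ | $O(d/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| $1\le\epsilon\le\ln d$ | $O(de^{-\epsilon})$ | $\Theta(de^{-\epsilon/2})$ |
| $\epsilon=k\ln d$, $k\le\ell+1$ | $O(1/k)$ | $\Theta(d^{1/2^k})$ |
| $\epsilon=k\ln d$, $k>\ell+1$ | $O(1/k)$ | $\Theta(1/(k-\ell))$ |

## II. Related Work

### A. Local and Personalized Differential Privacy

Kellaris et al. [2] introduced $w$-event privacy, together with the geometrically decreasing budgets that we use for our reserve. Ren et al. [3] developed population division in the local model, and Du et al. [1] personalized it. Their results concern fixed streams and are not contradicted by ours. Chaudhuri and Courtade [8] study correlation between data and declared budgets in the static central model.

For static data, the optimal error factor is $de^{-\epsilon}$ when $1\le\epsilon\le\ln d$ [4], [5]. Lower bounds for interactive protocols appear in [6], [7]. We follow Barnes, Chen and Özgür [6] in combining Fisher information with the van Trees method [16]. In those works the data are drawn before the protocol starts, so the bounds do not capture a cost of reaction.

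### B. Adaptive Streams

Jain et al. [9] formalized continual release with adaptive inputs. Denisov et al. [10] showed that pure privacy carries over to such inputs. Accuracy need not carry over. Bun, Gaboardi and Wagaman [11] separate the two settings for a correlated-vector problem, and Li, Wang and Ye [12] do so for a selection problem. These results are in the central model, where inputs react to published outputs. Our separation is for histograms in the local model, where a user reacts to her own messages. We know of no earlier minimax rate in this setting.

In survey sampling, dependence of answers on time spent in a panel is known as rotation group bias [13]. Our estimator uses Horvitz–Thompson weights [14]. Repeated square roots also arise in batched bandits [15].

## III. Problem Settings

### A. Data Streams

At slot $t$, each user $i\in[n]$ receives a value $x_{i,t}\in[d]$, where $d\ge2$. The true histogram is $f_t=\frac1n\sum_i\mathbf e_{x_{i,t}}$, where $\mathbf e_x$ is a standard basis vector. The server and the users then exchange messages, and the server publishes $\hat f_t$.

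A mechanism may use any finite number of rounds per slot and any finite message sets. A user's messages may depend on all her values so far, her earlier exchanges with the server, and persistent private coins. We write $\gamma_{i,t}$ for her *conversation* with the server through slot $t$, and $\Gamma_t$ for the whole transcript.

**Definition 1 (Stream Models).**

- A stream is *fixed* if it is chosen in advance.
- It is *reactive* if each $x_{i,t}$ is drawn, with fresh independent randomness, from a distribution $p_{i,t}$ determined by $x_{i,1},\dots,x_{i,t-1}$ and $\gamma_{i,t-1}$.
- It is *adaptive* if the values at slot $t$ are chosen jointly, as any randomized function of everything that happened before slot $t$.

Each class contains the previous one. We prove upper bounds for adaptive streams and lower bounds for reactive streams.

### B. Privacy Definitions

Let $L_{i,t}(x;\gamma)$ be the probability that user $i$, holding the fixed values $x\in[d]^t$, sends her messages in $\gamma$ when she receives the server's messages in $\gamma$.

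**Definition 2 ($(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP [1]).** A mechanism satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP if
$$L_{i,t}(x;\gamma)\le e^{\epsilon_i}L_{i,t}(x';\gamma)$$
for all $i,t,\gamma$ and all $x,x'$ that differ only within $w_i$ consecutive slots.

This is the definition of [1], written for interactive randomizers. It compares fixed inputs only, so our lower bounds do not come from a stronger privacy requirement.

### C. Problem Definition

As in [1], the error over a horizon $T$ is
$$\mathrm{AMSE}=\frac1T\sum_{t=1}^T\mathbb E\|\hat f_t-f_t\|^2,$$
with the Euclidean norm. We seek the smallest worst-case AMSE under Definition 2.

Call $(w,\epsilon)$ *admissible* if $w\ge2$ and $0<\epsilon\le\frac12w\ln d$. Table II defines the quantities attached to a budget $\epsilon$.

**Table II.** Notations.

| Notation | Definition |
|---|---|
| $\eta$ | $\min\{1,\epsilon\}$ |
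| $k$ | $\lceil\epsilon/\ln d\rceil$ |
| $\ell$ | $\lfloor\log_2\log_2d\rfloor$ |
| $m$ | $\max\{0,k-\ell-1\}$ |
| $D$ | $d^{k+1}e^{-\epsilon}$, which lies in $[d,d^2)$ |

The error factor and its population total are
$$\Psi_d(\epsilon)=\frac{D^{1/2^k}}{\eta^2(m+1)},\qquad V=\sum_{i=1}^nw_i\Psi_d(\epsilon_i).$$
Since $2^\ell\le\log_2d<2^{\ell+1}$, we have
$$d^{1/2^\ell}\ge2,\qquad D^{1/2^{\ell+1}}<4.\tag{1}$$

## IV. Reserve Token Sampling

### A. Frequency Oracle and Reporting Error

We use optimized unary encoding (OUE) [4]. With budget $a$ and value $x$, it sends $d$ independent bits. Bit $x$ is one with probability $1/2$, and every other bit is one with probability $q=1/(e^a+1)$. This is $a$-LDP. Subtracting $q$ from each bit and dividing by $1/2-q$ gives an unbiased estimate of $\mathbf e_x$, with expected squared norm
$$v(a)=2+\frac{4de^{-a}}{(1-e^{-a})^2}.$$

On a fixed stream, let each user choose $k'=\max\{1,\lfloor\epsilon/\ln d\rfloor\}$ distinct random residues modulo $w$. She reports at those slots with budget $a=\min\{\epsilon,\ln d\}$ and weight $w/k'$. This standard form of population division has error at most $wv(a)/(k'n)$, which gives the middle column of Table I.

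### B. Token Schedule

A user with requirement $(w,\epsilon)$ holds tokens $j=1,2,\dots$, each with a budget $a_j$ and a rate $\lambda_j$.

**Budgets.** Start with $a_j=\ln d$ for $j<k$ and $a_k=\epsilon-(k-1)\ln d$. Subtract $\eta/2$ from $a_1$ and add $\eta/4$ to $a_k$. When $k=1$, both changes apply to the same token. The *reserve* tokens have $a_{k+r}=\eta2^{-r-2}$ for $r\ge1$. All budgets are positive, and they sum to $\epsilon$.

**Rates.** Let $G_j=D^{2^{j-k-1}}$, so that $G_{j+1}=G_j^2$ and $G_k=\sqrt D<d$. Set
$$\lambda_j=\begin{cases}m/8,&j\le m,\\ 1/(8G_j),&m<j<k,\\ G_k/(8d),&j=k,\\ 1/8,&j>k.\end{cases}$$
For an admissible requirement, $m<k\le w$, so $\lambda_j\le w$.

> **Algorithm 1: RTS at slot $t$.**
>
> 1. Each user $i$ finds her lowest-numbered token $j^*$ that was not used in the previous $w_i-1$ slots.
> 2. With probability $\lambda_{j^*}/w_i$, using fresh coins, she uses this token. She then sends $j^*$ and an OUE report of $x_{i,t}$ with budget $a_{j^*}$.
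> 3. The server sets $Y_{i,t}$ to $w_i/\lambda_{j^*}$ times the OUE estimate, or to $0$ if she is silent.
> 4. The server publishes $\hat f_t=\frac1n\sum_iY_{i,t}$.

### C. Analysis

**Time Complexity Analysis.** Only the first $w_i$ tokens are ever needed. A slot takes $O(w_i+d)$ operations for user $i$ and $O(nd)$ for the server.

**Privacy Analysis.**

**Theorem IV.1.** *For admissible requirements, RTS satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

*Proof.* The probability of a token schedule does not depend on the values. Each token is used at most once in any $w_i$ consecutive slots. Changing the values in those slots therefore changes $L_{i,t}$ by a factor of at most $\exp(\sum_ja_j)=e^{\epsilon_i}$. ∎

In particular, RTS obeys the client-side budget check of [1].

**Utility Analysis.**

**Theorem IV.2.** *For admissible requirements, every $n$, every adaptive stream and every slot $t$, RTS has $\mathbb E\|\hat f_t-f_t\|^2=O(V/n^2)$, with an absolute constant.*

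The proof is in Appendix A.

## V. Lower Bounds

### A. Population Division

PLPD and PLPA sample $z$ users per slot for a dissimilarity test. No sampled user reports in the next $\tau-1$ slots, where $\tau=\max\{1,\lfloor n/(2z)\rfloor\}$ is the recycling period. PLPD⁺ and PLPA⁺ do the same in each privacy group of size $n_r$, with $\tau_r=\max\{1,\lfloor\lfloor n_r/2\rfloor/z_r\rfloor\}$.

**Theorem V.1.** *Suppose that all recycling periods lie in $[2,T/2]$. Then each of these four mechanisms has $\mathrm{AMSE}\ge1/144$ on some reactive stream, whatever the budgets and the population size.*

*Proof.* In stream $A$, all values are $1$. In stream $B$, a user with recycling period $\tau$ holds $2$ if she reported in the previous $\tau-1$ slots, and $1$ otherwise. In both streams every report is made on the value $1$, so the two runs can be coupled to give identical outputs.

Consider a group of size $n_r$, or the whole population for PLPD and PLPA. We have $z_r(\tau_r+1)>n_r/2$. At any slot $t\ge\tau_r$, the fraction of the group holding $2$ in $B$ is therefore at least
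$$\frac{\tau_r-1}{2(\tau_r+1)}\ge\frac16.$$
In at least half of the slots, the two histograms thus have squared distance at least $1/18$. In these slots, the two squared errors sum to at least $1/36$. Hence one of the streams has $\mathrm{AMSE}\ge1/144$. ∎

### B. Mechanisms with Few Reports

Call $t$ a *report slot* of the conversation $\gamma_{i,t}$ if $L_{i,t}(x;\gamma_{i,t})$ depends on $x_t$. An *$h$-report mechanism* has at most $h$ report slots per user in any $w$ consecutive slots. Population division with period $\tau$ is such a mechanism, with $h=\lceil w/\tau\rceil$.

**Theorem V.2.** *Let all users have requirement $(w,\epsilon)$, and let $1\le h<w\le\min\{n,T\}$. Among $h$-report EPLDP mechanisms, the minimax AMSE on reactive streams, and on adaptive streams, is*
$$\Theta\Big((w/n)^{1-1/(2^{h+1}-1)}\Big).$$
*The constants depend only on $h,d,\epsilon$. The lower bound holds even without privacy.*

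The proof is in Appendix E. One report per window gives error $\Theta((w/n)^{2/3})$. For fixed $w\ge2$, error $O(1/n)$ requires that a user can sometimes report in every slot of a window. With equal per-report budgets under the client-side check, this limits each report to $\epsilon/w$. RTS avoids that limit by using unequal tokens.

### C. All Mechanisms

Let $M=\max_iw_id/\min\{1,\epsilon_i\}^2$.

**Theorem V.3 (Main Result).** *Let all requirements be admissible, and let $T\ge\max_iw_i$. For every $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP mechanism, there is a reactive stream on which*
$$\mathrm{AMSE}=\Omega\left(\frac V{n^2}\min\left\{1,\frac V{dM^2}\right\}\right).$$
*Consequently, if $V\ge dM^2$, the minimax AMSE on reactive streams, and on adaptive streams, is*
$$\Theta\left(\frac1{n^2}\sum_{i=1}^nw_i\Psi_d(\epsilon_i)\right).$$
*All constants are absolute.*

*Proof Sketch.* At each slot, the users tilt the uniform distribution in a common hidden direction. A user's tilt grows with $Z$, the ratio of the posterior to the prior probability of her recent values. Privacy gives $Z\le e^\epsilon$. Any information that a report gives about the direction raises the moments of $Z$, and hence raises later tilts. We choose the tilts so that the total information is at most a constant times the total tilt. A van Trees argument then turns the total tilt into error. The full proof is in Appendices B–D. ∎

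*Remarks.*

1. Since $V\ge n$, the condition $n\ge dM^2$ always suffices. For a common requirement with $\epsilon\le1$, the threshold on $n$ is of order $wd^2/\epsilon^2$.
2. For $d\ge3$, a common budget $\epsilon=\ln d$ and $n\ge wd^{5/2}$, reaction raises the error from $O(w/n)$ to $\Theta(w\sqrt d/n)$. For large populations and windows, returning to $O(w/n)$ takes a budget of $(\log_2\log_2d\pm O(1))\ln d$.
3. The bound covers biased estimators and holds even with a single privacy group. No rule for scheduling, absorption or cross-group fusion can beat it.

## VI. Conclusion

We determined the large-population minimax error of personalized $w$-event frequency estimation on reactive streams, for admissible requirements. At budgets $\epsilon=O(1)$, RTS keeps the rate that population division has on fixed streams. At budgets of order $\ln d$, every mechanism loses a power of $d$.

We have not optimized the constants, and the rate for small populations remains open. Our hard streams depend on each user's own conversation. The lower bounds do not cover streams that can react only to the published histograms.

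## Appendix

### A. Proof of Theorem IV.2

Given the past and the current values, the vectors $Y_{i,t}$ are independent with means $\mathbf e_{x_{i,t}}$. Hence
$$\mathbb E\|\hat f_t-f_t\|^2\le\frac1{n^2}\sum_iw_i\,\mathbb E\frac{v(a_{j^*})}{\lambda_{j^*}},\tag{2}$$
where each term uses the tokens of user $i$. Fix a user. We show that her expectation is $O(\Psi_d(\epsilon))$.

*Step 1 (token probabilities).* If $j^*=j>m$, then tokens $1,\dots,j-1$ were used at distinct slots among the previous $w-1$. Given any past, a slot uses one of the first $m$ tokens with probability at most $m/(8w)$. It uses token $l$ with probability at most $\lambda_l/w$.

Take a union bound over the set of $m$ slots used by the first $m$ tokens, and over one slot for each remaining token. The chain rule gives
$$\Pr[j^*=j]\le\binom wm\Big(\frac m{8w}\Big)^m\prod_{l=m+1}^{j-1}\lambda_l\le2^{-m}\prod_{l=m+1}^{j-1}\lambda_l.\tag{3}$$
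The prefactor is $1$ when $m=0$.

*Step 2 (reporting errors).* For $j<k$, we have $a_j\ge\ln d-\frac12\ge\frac16$, so $v(a_j)=O(1)$. Next, $a_k\ge\eta/4$ and $a_k\ge\epsilon-(k-1)\ln d-\frac14$, so $v(a_k)=O(D/(d\eta^2))$. Finally, $v(a_{k+r})=O(4^rd/\eta^2)$.

*Step 3 (summation).* For $m<j\le k$, we have $v(a_j)/\lambda_j=O(G_j/\eta^2)$. The product of rates in (3) equals $8^{-(j-m-1)}G_{m+1}/G_j$.

For $j=k+r$, we have $v(a_j)/\lambda_j=O(4^rd/\eta^2)$. The product of rates is at most $8^{-r}G_{m+1}/d$.

Both series are geometric, so the tokens $j>m$ contribute $O(2^{-m}G_{m+1}/\eta^2)$. If $m=0$, this is $O(\Psi_d(\epsilon))$, because $G_1=D^{1/2^k}$. If $m\ge1$, then $G_{m+1}=D^{1/2^{\ell+1}}<4$ by (1), and the tokens $j\le m$ together contribute $O(1/m)$. The total is then $O(1/(m\eta^2))=O(\Psi_d(\epsilon))$. ∎

### B. Tilted Streams

This subsection does not use privacy. Given $\Gamma_t$, the server's coins are independent of the values, and their law does not depend on the choice of reactive stream. By Jensen's inequality, we may therefore assume that $\hat f_t$ is a function of $\Gamma_t$.

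Split the slots of user $i$ into consecutive *blocks* of length $w_i$. If $T\ge w_i$, the complete blocks cover at least half of $[T]$. Let $y_{i,t}$ consist of $\gamma_{i,t}$ and her values before the block containing $t$. Let $O_t$ consist of $\Gamma_t$ and all the $y_{i,t}$.

On a reactive stream, the joint probability of the values and the transcript is
$$\sigma(\Gamma_t)\prod_i\Big[L_{i,t}(x_i;\gamma_{i,t})\prod_{s\le t}p_{i,s}(x_{i,s})\Big],\tag{4}$$
where $\sigma$ accounts for the server's messages. Thus, given $O_t$, the histories of different users are independent, and the law of user $i$'s history depends only on $y_{i,t}$.

Let $q_{i,t}$ be the law of $x_{i,t}$ given $y_{i,t}$. The conditional variance of $f_t$ gives
$$\mathbb E\|\hat f_t-f_t\|^2\ge\frac1{n^2}\sum_i\mathbb E\big[1-\|q_{i,t}\|^2\big]\ge\frac1{n^2}\sum_i\mathbb E\big[1-\max_xq_{i,t}(x)\big].\tag{5}$$

Now let $M>0$ be any number. For $\theta=(\theta_1,\dots,\theta_T)$ with $\theta_t\in[-\frac1{5M},\frac1{5M}]^d$, define a reactive stream by
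$$p_{i,t}(x)\propto\exp(c_{i,t}\theta_{t,x}).$$
The *weight* $c_{i,t}\in[0,M]$ is a measurable function of user $i$'s past values, of $\gamma_{i,t-1}$, and of $\theta_1,\dots,\theta_{t-1}$. We have
$$\max_xp_{i,t}(x)\le\frac{e^{2/5}}d\le\frac3{2d},\qquad1-\|p_{i,t}\|^2\ge\frac14.\tag{6}$$

Draw all coordinates of $\theta$ independently, with density $5M\cos^2(5\pi Mu/2)$ for $|u|\le1/(5M)$. The density $\nu$ of $\theta_t$ vanishes on the boundary of its cube, and
$$\mathbb E\|\nabla\ln\nu(\theta_t)\|^2=25\pi^2dM^2\le250dM^2.$$
Write $\mathbb E_\theta$ for expectation given $\theta$, and set
$$\xi_{i,t}=c_{i,t}(\mathbf e_{x_{i,t}}-p_{i,t}),\qquad S_{i,t}=\mathbb E_\theta[\xi_{i,t}\mid y_{i,t}],$$
$$W=\frac1T\sum_{i,t}\mathbb Ec_{i,t},\qquad I=\frac1T\sum_{i,t}\mathbb E\|S_{i,t}\|^2.$$

**Lemma 1.** *For every mechanism and every choice of weights, some $\theta$ satisfies*
$$\mathrm{AMSE}+\frac1n\ge\frac{W^2}{32n^2(I+250dM^2)}.$$

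*Proof.* Fix $t$ and omit it from $\xi_i,S_i,c_i,p_i,x_i$.

*Step 1 (the score).* We have $\nabla_{\theta_t}\ln p_i(x_i)=\xi_i$, and no other factor of (4) depends on $\theta_t$. Summing (4) over the unobserved values gives $\nabla_{\theta_t}\ln\Pr_\theta(O_t)=\sum_iS_i$. Let
$$U=\sum_iS_i+\nabla\ln\nu(\theta_t).$$
For each value of $O_t$, the gradient of $\nu(\theta_t)\Pr_\theta(O_t)$ integrates to zero over $\theta_t$. Hence $\mathbb E\langle\hat f_t,U\rangle=0$.

*Step 2 (cross terms).* Given $\theta$ and the past, the current values are independent and each $\xi_i$ has mean zero. In particular, $\mathbb E_\theta S_i=0$. For $i\ne j$, independence given $O_t$ yields
$$\mathbb E_\theta\langle S_i,S_j\rangle=\mathbb E_\theta\langle\xi_i,\xi_j\rangle=0,\qquad\mathbb E_\theta\langle S_i,\mathbf e_{x_j}\rangle=\mathbb E_\theta\langle\xi_i,\mathbf e_{x_j}\rangle=0.$$
It follows that $\mathbb E\|U\|^2=\sum_i\mathbb E\|S_i\|^2+\mathbb E\|\nabla\ln\nu\|^2$, and that
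$$\mathbb E\Big\langle f_t,\sum_iS_i\Big\rangle\le\frac1n\sum_i\mathbb E\|S_i\|\le\sqrt{\mathbb E\|U\|^2/n}.$$

*Step 3 (integration by parts).* The law of the past does not depend on $\theta_t$, and $\operatorname{div}_{\theta_t}p_i=c_i(1-\|p_i\|^2)$. Integrating by parts and using (6),
$$\begin{aligned}\frac1{4n}\sum_i\mathbb Ec_i&\le-\mathbb E\langle f_t,\nabla\ln\nu\rangle\\&=\mathbb E\langle\hat f_t-f_t,U\rangle+\mathbb E\Big\langle f_t,\sum_iS_i\Big\rangle\\&\le\Big(\sqrt{\mathbb E\|\hat f_t-f_t\|^2}+n^{-1/2}\Big)\sqrt{\mathbb E\|U\|^2}.\end{aligned}$$
Average over $t$ and apply the Cauchy–Schwarz inequality. This proves the bound on average over $\theta$, and hence for some $\theta$. ∎

### C. Information from One User

Assume EPLDP. Fix $\theta$, a user with requirement $(w,\epsilon)$, and a complete block. All expectations in this subsection are given $\theta$.

Drop the user index and number the slots of the block $1,\dots,w$. Let $y_0$ consist of her conversation and values before the block. Let $\mathcal F_t$ be generated by $y_t$ and $x_{1:t}$.

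For fixed $y_t$, the product $\rho_t(x_{1:t})=\prod_{s=1}^tp_s(x_s)$ is a probability distribution on $[d]^t$. Here each $p_s$ is evaluated at $x_{1:s-1}$ and $y_{s-1}$. Let $L_t(x_{1:t})$ be the likelihood of her conversation, with the values before the block fixed. By (4),
$$\Pr(x_{1:t}\mid y_t)=\rho_t(x_{1:t})Z_t,\qquad Z_t=\frac{L_t(x_{1:t})}{\sum_{x'}\rho_t(x')L_t(x')}.\tag{7}$$
We have $Z_0=1$. Any two sequences of values within the block are $w$-neighbors, so
$$e^{-\epsilon}\le Z_t\le e^\epsilon.$$
The variable $Z_t$ is determined by her values, her conversation and $\theta$ up to slot $t$. The weight $c_{t+1}$ may therefore be defined recursively from $Z_0,\dots,Z_t$. On histories of zero likelihood we set it to zero.

Put $\Delta_t=Z_t/Z_{t-1}$. Since $y_t$ determines $y_{t-1}$, equation (7) gives
$$\Pr(y_t,x_t\mid\mathcal F_{t-1})=\Pr(y_t\mid y_{t-1})\,p_t(x_t)\,\Delta_t.$$
Thus $\mathbb E[1/\Delta_t\mid\mathcal F_{t-1}]=1$. Define
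$$b_t=\mathbb E\left[\frac{(\Delta_t-1)^2}{\Delta_t(d+\Delta_t)}\;\middle|\;\mathcal F_{t-1}\right].$$
The next two lemmas show that $b_t$ bounds the information from above and the growth of $Z$ from below.

**Lemma 2.** $\mathbb E\|S_t\|^2\le4\,\mathbb E[c_t^2b_t]$.

*Proof.* Fix $y_t$ and a unit vector $\mathbf a$. Let $g=\langle\mathbf a,\mathbf e_{x_t}-p_t\rangle$, so that $g^2\le2$. For fixed $x_{1:t-1}$, equation (6) gives
$$\sum_{x_t}p_t(x_t)g=0,\qquad\sum_{x_t}p_t(x_t)g^2\le\frac2d.$$
All sums below run over $x_{1:t}$. Neither $c_t$ nor $Z_{t-1}$ depends on $x_t$, so
$$\langle\mathbf a,S_t\rangle=\sum\rho_tZ_tc_tg=\sum\rho_t(Z_t-Z_{t-1})c_tg.$$
Since $\sum\rho_tZ_{t-1}=\sum\rho_tZ_t=1$, we also have $\sum\rho_t(dZ_{t-1}+Z_t)g^2\le4$. By the Cauchy–Schwarz inequality,
$$\langle\mathbf a,S_t\rangle^2\le4\sum\rho_tc_t^2\frac{(Z_t-Z_{t-1})^2}{dZ_{t-1}+Z_t}=4\,\mathbb E\left[c_t^2\frac{(\Delta_t-1)^2}{\Delta_t(d+\Delta_t)}\;\middle|\;y_t\right].$$
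Maximize over $\mathbf a$ and take expectations, noting that $c_t$ is $\mathcal F_{t-1}$-measurable. ∎

**Lemma 3.** *For $0<\beta\le1$,*
$$\mathbb E[Z_t^\beta-Z_{t-1}^\beta\mid\mathcal F_{t-1}]\ge\frac{d^\beta-1}2Z_{t-1}^\beta b_t.\tag{8}$$
*In particular, $Z_t^\beta$ is a submartingale. Moreover,*
$$\mathbb E[\ln Z_t-\ln Z_{t-1}\mid\mathcal F_{t-1}]\ge\frac{\ln d}2b_t.\tag{9}$$

*Proof.* Let $\phi(z)=z^{1+\beta}-1-(1+\beta)(z-1)$ for $z>0$. Since $\phi''$ is nonincreasing, so is
$$\frac{\phi(z)}{(z-1)^2}=\int_0^1(1-u)\,\phi''(1+u(z-1))\,du.$$
By convexity, $\phi(z)/(z-1)$ is nondecreasing for $z>1$. Use the first fact for $z\le d$ and the second for $z>d$. This gives
$$\phi(z)\ge\frac{\phi(d)}{d-1}\cdot\frac{(z-1)^2}{d+z}.$$
Next, $\beta\le(d^\beta-1)/\ln d$ and $\ln d\ge2(d-1)/(d+1)$. Therefore
$$\frac{\phi(d)}{d-1}=\frac{d(d^\beta-1)}{d-1}-\beta\ge(d^\beta-1)\Big(\frac d{d-1}-\frac1{\ln d}\Big)\ge\frac{d^\beta-1}2.$$
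Because $\mathbb E[1/\Delta_t\mid\mathcal F_{t-1}]=1$, we have
$$\mathbb E[\Delta_t^\beta-1\mid\mathcal F_{t-1}]=\mathbb E[\phi(\Delta_t)/\Delta_t\mid\mathcal F_{t-1}].$$
This proves (8). Dividing (8) by $\beta$ and letting $\beta\to0$ proves (9). ∎

**Lemma 4.** *If $(w,\epsilon)$ is admissible, there are weights $c_t\in[0,wd/\eta^2]$, each a function of $Z_0,\dots,Z_{t-1}$, such that for every $\theta$*
$$\sum_{t=1}^w\mathbb Ec_t\ge\frac{w^2\Psi_d(\epsilon)}{72},\qquad\sum_{t=1}^w\mathbb E[c_t^2b_t]\le20\sum_{t=1}^w\mathbb Ec_t.$$

*Proof.* First let $\epsilon\le1$, and take $c_t=wd/\epsilon^2$. The first claim holds because $\Psi_d(\epsilon)\le d/\epsilon^2$. Since $\mathbb E[1/Z_w]=1$, inequality (8) with $\beta=1$ gives
$$\frac d{4e}\sum_t\mathbb Eb_t\le\mathbb EZ_w-1=\mathbb E[Z_w+Z_w^{-1}-2]\le2\cosh\epsilon-2\le1.1\epsilon^2.$$
Thus $\sum_t\mathbb Eb_t\le12\epsilon^2/d$, which gives the second claim.

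From now on let $\epsilon>1$.

*Step 1 (a chain of moments).* Define
$$\psi_j(z)=(d^{j+1}e^{-\epsilon}z)^{1/2^j},\qquad j\ge0.$$
Each $\psi_j(Z_t)$ is a submartingale. It is at most $d$, because $Z_t\le e^\epsilon$ and $j+1\le2^j$.

For $1\le j\le\ell+1$, put $\beta=2^{1-j}$. Then $\psi_j^2=d^\beta\psi_{j-1}$, and $d^\beta\ge2$ by (1). So $(d^\beta-1)/2\ge d^\beta/4$, and (8) gives
$$\psi_j(Z_{t-1})^2b_t\le4\,\mathbb E[\psi_{j-1}(Z_t)-\psi_{j-1}(Z_{t-1})\mid\mathcal F_{t-1}].\tag{10}$$

*Step 2 (segments).* Let $J=\min\{k,\ell+1\}$. Admissibility gives $J\le\lceil w/2\rceil$, so $w-J\ge w/3$. Starting at slot 1, lay out consecutive segments $B_J,B_{J-1},\dots,B_0$ with
$$|B_j|=\lceil(w-J)2^{j-J-1}\rceil\ge s_j:=\frac{w\,2^{j-J}}6.$$
Their total length is less than $(w-J)+(J+1)$, so they fit in the block. Any remaining slots get weight zero.

Let $t_j$ be the slot just before $B_j$, so that $t_J=0$. Put
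$$N_j=s_j^2\,\mathbb E\psi_j(Z_{t_j}),$$
except that $N_J=s_J^2/m$ when $m\ge1$. In each segment $B_j$, we choose weights whose expected total is at least $N_j$.

*Step 3 (the last segment).* For $t\in B_0$, take
$$c_t=s_0\sqrt{\psi_0(Z_{t_0})\,\psi_0(Z_{t-1})}.$$
Since $\sqrt{Z_t}$ is a submartingale, $\sum_{B_0}\mathbb Ec_t\ge N_0$. We have $\psi_1^2=d\psi_0$ and $\psi_0(Z_t)\le d$. Summing (10) with $j=1$ therefore gives
$$\mathbb E\Big[\sum_{t\in B_0}\psi_0(Z_{t-1})b_t\;\Big|\;\mathcal F_{t_0}\Big]\le4.$$
Hence $\sum_{B_0}\mathbb E[c_t^2b_t]\le4N_0$.

*Step 4 (the other segments).* Let $1\le j\le J$, excluding $j=J$ when $m\ge1$. For $t\in B_j$, take $c_t=s_j\psi_j(Z_{t-1})$. The submartingale property gives $\sum_{B_j}\mathbb Ec_t\ge N_j$. The segment ends at slot $t_{j-1}$, so summing (10) gives
$$\sum_{B_j}\mathbb E[c_t^2b_t]\le4s_j^2\,\mathbb E\psi_{j-1}(Z_{t_{j-1}})=16N_{j-1}.$$

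*Step 5 (the first segment when $m\ge1$).* Here $J=\ell+1$. For $t\in B_J$, take $c_t=s_J/m$, so that $\sum_{B_J}c_t\ge N_J$. Using $\ln u\le u/e$, $2^\ell\le\log_2d$ and $\epsilon\le k\ln d$, we get
$$\ln z=2^\ell\ln\psi_\ell(z)+\epsilon-(\ell+1)\ln d\le(\psi_\ell(z)+m)\ln d.$$
Summing (9) over $B_J$ then gives
$$\sum_{B_J}\mathbb E[c_t^2b_t]\le\frac{2s_J^2}{m^2}\big(m+\mathbb E\psi_\ell(Z_{t_\ell})\big)\le2N_J+8N_{J-1}.$$

*Step 6 (combination).* All weights are at most $wd$. Steps 3–5 give
$$\sum_t\mathbb E[c_t^2b_t]\le20\sum_jN_j\le20\sum_t\mathbb Ec_t.$$
If $m=0$, then $J=k$ and $N_J=w^2\psi_k(1)/36=w^2\Psi_d(\epsilon)/36$. If $m\ge1$, then $k\ge\ell+2$, so (1) gives $\Psi_d(\epsilon)\le2/m$. In that case $N_J=w^2/(36m)\ge w^2\Psi_d(\epsilon)/72$. ∎

### D. Proof of Theorem V.3

Let $R$ be the supremum of the mechanism's AMSE over reactive streams. Use the weights of Lemma 4 in every complete block of every user, and weight zero elsewhere. These weights are at most $M$.

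Complete blocks cover at least half of the horizon, so $W\ge V/144$. Lemmas 2 and 4 give $I\le80W$. By Lemma 1,
$$R+\frac1n\ge\frac{W^2}{32n^2(80W+250dM^2)}=\Omega\left(\frac V{n^2}\min\left\{1,\frac V{dM^2}\right\}\right),\tag{11}$$
because the middle expression increases with $W$.

It remains to absorb the term $1/n$. Consider the stream of independent uniform values. In any complete block, (7) bounds the conditional entropies, in nats:
$$\sum_{t=1}^wH(x_t\mid y_t)\ge H(x_{1:w}\mid y_w)=w\ln d-\mathbb E\ln Z_w\ge\tfrac12w\ln d.$$
Let $P$ be the average of $\mathbb E[1-\max_xq_t(x)]$ over the block, and let $H_2$ be the binary entropy. Fano's inequality and concavity give
$$H_2(P)+P\ln(d-1)\ge\tfrac12\ln d.$$
This forces $P\ge0.1$, because $H_2(0.1)<0.33$ and $0.33+0.1\ln(d-1)<\frac12\ln d$ for all $d\ge2$.

By (5), $R\ge1/(20n)$. The left side of (11) is therefore at most $21R$, which proves the lower bound. Theorems IV.1 and IV.2 give the matching upper bound. ∎

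### E. Proof of Theorem V.2

Put $u=(n/w)^{1/(2^{h+1}-1)}\ge1$. The claimed rate is $wu/n$. Constants in this subsection may depend on $h,d,\epsilon$.

*Lower bound.* Let $s=\lfloor w/(h+1)\rfloor$. In each complete block, lay out consecutive segments $B_0,\dots,B_h$ of length $s$. For $t\in B_j$, set $c_t=su^{2^j}$ if the user has had at least $j$ report slots in this block before $t$. All other weights are zero.

Let $P_j$ be the probability that she has had at least $j$ report slots in the block before $B_j$ begins. Then $P_0=1$, and
$$\sum_{B_j}\mathbb Ec_t\ge s^2u^{2^j}P_j.$$

If $t$ is not a report slot, then $L_{i,t}$ does not depend on $x_t$, and (4) gives $S_t=0$. Otherwise $\|S_t\|^2\le2c_t^2$, because the conversation determines $c_t$.

A report slot in $B_j$ with nonzero weight is at least the $(j+1)$-st of the block. So $B_h$ contains no such slot. For $j<h$, the segment $B_j$ contains at most $h$ of them, and only on the event that defines $P_{j+1}$. Hence
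$$\sum_{B_j}\mathbb E\|S_t\|^2\le2hs^2u^{2^{j+1}}P_{j+1}\le2h\sum_{B_{j+1}}\mathbb Ec_t.$$
Thus $I\le2hW$ and $W\ge ns^2u/(2w)=\Omega(nwu)$.

Apply Lemma 1 with the weight bound $wu^{2^h}$, whose square is $nwu$. The worst-case error $R$ then satisfies $R+1/n=\Omega(wu/n)$.

On the uniform stream, $q_{i,t}$ is uniform outside report slots. Each complete block has at least $w-h\ge w/(h+1)$ such slots, so (5) gives $R\ge1/(4(h+1)n)$. Therefore $R=\Omega(wu/n)$.

*Upper bound.* Run Algorithm 1 with only $h$ tokens, taking $a_j=\epsilon/h$ and $\lambda_j=u^{-2^{j-1}}$. A user with no free token stays silent. This is an $h$-report EPLDP mechanism.

The union bound in (3), with $m=0$, gives $\Pr[j^*=j]\le\prod_{l<j}\lambda_l=u\lambda_j$. As in (2), the expected conditional variance of $\hat f_t$ is at most $h\,v(\epsilon/h)\,wu/n$.

The conditional bias has norm at most $F$, the fraction of users with no free token. Token schedules are independent across users. By the same union bound, each user has no free token with probability at most $\prod_{j\le h}\lambda_j=u^{1-2^h}$. Hence
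$$\mathbb EF^2\le u^{2-2^{h+1}}+\frac1n=\frac{wu+1}n.$$
The total error is $O(wu/n)$ on every adaptive stream. ∎
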